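\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\rhat}{\widehat r}
\newcommand{\shat}{\widehat s}

\title{The Cushion Alone Covers:\\ An Elementary Proof of the TabCUQ Coverage Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The TabCUQ interval of Shi, Liu and Guo widens a wild-bootstrap Wald interval by a \emph{bias cushion}, the largest displacement among $B$ perturbed estimates. For kernel regression, their main theorem asserts pointwise coverage, with length at most of order $\sqrt{\log B}$ standard errors. We give a short proof that needs neither a central limit theorem nor a consistent standard error. A counting argument for random signs shows that the cushion exceeds the entire estimation error, so that coverage tends to one as $B\to\infty$. Two qualifications to the printed statement are unavoidable. With fixed $B$ it is false at high confidence levels. For smoothness $\beta>1$ it is false without a condition on the design, and we prove it under a condition that is necessary as well as sufficient. For $B\to\infty$, our proof thus establishes the theorem in every model in which it is true.
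\end{abstract}

\section{Introduction}

A confidence interval for a conditional mean has to allow for two kinds of error. The estimate fluctuates from one sample to the next, and it is also systematically displaced from its target. Resampling is well suited to measuring the fluctuation. The displacement is harder to assess, because it depends on the unknown regression function.

\citet{shi2026} address this difficulty for tabular foundation models with a procedure called TabCUQ. It attaches random signs to the residuals, recomputes the estimate $B$ times, and adds the largest observed change to the radius of a Wald interval. They support the procedure with two theorems on Nadaraya--Watson regression. The first says that the added cushion dominates the bias. The second, their main theorem, gives the coverage and the length of the interval.

Their argument for coverage assigns one task to each part of the radius: the cushion absorbs the bias, and the Wald term absorbs the noise. This requires a lower bound on the cushion, a normal limit for the noise, and consistency of the bootstrap standard error. Are all three needed? We show that the first suffices, and that it can be proved by counting.

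\subsection{Main results and contributions}

Our main contribution is a simpler proof of the two theorems. Given the data, each perturbed estimate is a shifted sum of random signs. We bound the probability that $B$ such sums all stay in a short interval, using one ratio of binomial coefficients. The bound holds for every shift and every $B\ge2$, so no cases arise according to the growth of $B$. To apply it we only need a positive fraction of the nearby residuals to stay away from zero. In particular, we do not need uniform consistency of the fitted curve, nor even that the constant used to center the residuals tends to zero. Normal approximation and variance estimation play no part, and the strongest outside tool is Hoeffding's inequality.

We also determine the scope of the main theorem, which cannot be proved exactly as printed. First, its hypotheses allow $B$ to stay bounded when the bandwidth undersmooths, although $B\to\infty$ is presumably intended. Second, for $\beta>1$, continuity of the design density does not make the bias $O(h_n^\beta)$, and coverage can then tend to zero. Section~\ref{sec:examples} gives a counterexample of each kind. For $\beta\le1$ and $B\to\infty$ we add no hypothesis. For $\beta>1$ we add a design condition, verify it for H\"older densities, and show that the theorem itself implies it.

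\subsection{Relation to existing work}

The procedure, the setting and the original statements are due to \citet[Section~4]{shi2026}. The version of their paper available to us outlines the route described above but does not contain detailed proofs, and we know of no other proof. Our comparison is therefore with that route. Like theirs, our results concern kernel regression and give no guarantee for pretrained networks.

The wild bootstrap goes back to \citet{wu1986}. In their work on perturbed double machine learning, \citet{zheng2025} stress that injected noise need only be sufficiently diffuse, and need not imitate the true noise. Our proof follows the same principle. The HulC method of \citet{kuchibhotla2021} also obtains coverage from the extremes of several estimates without estimating a variance, although it uses sample splitting. The dependence of the Nadaraya--Watson bias on the design, which drives one of our counterexamples, is classical \citep{fan1992}.

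Our inequality for signs adapts the chain argument of \citet{erdos1945} for the Littlewood--Offord problem, with the chain chosen at random as in \citet{lubell1966}. \citet{dvorak2021} also use Erd\H{o}s's argument to bound Rademacher tails from below. General lower bounds for such tails are due to \citet{montgomery1990}; we do not need them. The covering bound for sums of kernel weights is a standard device from the theory of universal consistency \citep{stone1977,devroye1980}. We prove what we use from these sources.

\section{Uncertainty Quantification for Kernel Regression}

\subsection{Perturbations and the confidence interval}

The data $D_n=\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d.\ copies of $(X,Y)\in\R^d\times\R$, where $Y=\mu(X)+\varepsilon$. The target is $\mu(x)$ at a fixed point $x$. For a kernel $K\ge0$ and a bandwidth $h=h_n$, put
\[
 w_j(u)=\frac{K((X_j-u)/h)}{\sum_{l=1}^n K((X_l-u)/h)},
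 \qquad
 \muhat(u)=\sum_{j=1}^n w_j(u)Y_j,
\]
with $0/0=0$, and abbreviate $w_i=w_i(x)$. The residuals $r_i=Y_i-\muhat(X_i)$ have mean $\bar r=n^{-1}\sum_i r_i$, and their centered versions are $e_i=r_i-\bar r$.

Let $B=B_n\ge2$ be a deterministic integer, and let the $v_{i,b}$ be independent uniform signs, independent of $D_n$. The perturbed estimates are
\[
 \muhat_b(x)=\sum_{i=1}^n w_i\{\muhat(X_i)+v_{i,b}e_i\},\qquad 1\le b\le B.
\]
Write $\shat(x)$ for their sample standard deviation, with divisor $B-1$. The cushion and the interval are
\[
 \rhat(x)=\max_{b\le B}|\muhat_b(x)-\muhat(x)|,
 \qquad
 C_\alpha(D_n;x)=\bigl[\muhat(x)\pm\{z_{1-\alpha/2}\,\shat(x)+\rhat(x)\}\bigr],
\]
where $z_{1-\alpha/2}$ is the standard normal quantile.

\subsection{Estimation error and signed sums}

Two identities organize the analysis. Whenever the weights at $u$ sum to one, the estimation error splits into noise and bias:
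\begin{equation}\label{eq:error}
 \muhat(u)-\mu(u)=\xi(u)+b_n(u),
\end{equation}
where $\xi(u)=\sum_j w_j(u)\varepsilon_j$ and $b_n(u)=\sum_j w_j(u)\{\mu(X_j)-\mu(u)\}$. Each displacement splits into a common shift and a signed sum:
\begin{equation}\label{eq:signs}
 \muhat_b(x)-\muhat(x)=\Delta+T_b,
 \qquad
 \Delta=-\sum_i w_ir_i,\quad T_b=\sum_i a_iv_{i,b},\quad a_i=w_ie_i.
\end{equation}
We will also use the smoothed bias, the effective sample size and the target length scale,
\[
 \bar b_n=\sum_i w_i\,b_n(X_i),\qquad N=nh^d,\qquad t_n=\sqrt{\frac{\log B}{N}}.
\]

\section{Theory}

We keep the assumptions of \citet{shi2026}, except that we weaken their requirement $N/\log n\to\infty$ to $N\to\infty$.

\begin{assumption}[Model, kernel and bandwidth]\label{ass:model}
\leavevmode
\begin{enumerate}[itemsep=1pt,topsep=3pt]
 \item $X$ has a density $f_X$, and $\E|\mu(X)|<\infty$. Almost surely, $\E[\varepsilon\mid X]=0$ and $\E[\varepsilon^4\mid X]\le C_4$. Both $f_X$ and $\sigma^2(u)=\E[\varepsilon^2\mid X=u]$ are finite, positive and continuous at $x$.
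 \item For some $\beta>0$, with $\ell=\lceil\beta\rceil-1$, the function $\mu$ is $C^\ell$ on $\R^d$, and its partial derivatives of order $\ell$ are H\"older with exponent $\beta-\ell$ and constant $L$.
 \item $K_{\min}\one\{\|u\|\le\kappa\}\le K(u)\le K_{\max}\one\{\|u\|\le1\}$ for positive constants $K_{\min}$, $K_{\max}$ and $\kappa\le1$. Also $\int K=1$, and the moments of $K$ of orders $1,\dots,\ell$ vanish.
 \item The bandwidth is deterministic, $h\to0$ and $N\to\infty$.
\end{enumerate}
\end{assumption}

Since $\int u_1^2K(u)\,du>0$, these conditions force $\beta\le2$. We call $B$ \emph{admissible} if it meets the budget requirement of \citet{shi2026},
\begin{equation}\label{eq:budget}
 \frac{nh^{2\beta+d}}{\log B}\to0,
 \qquad\text{equivalently}\qquad h^\beta=o(t_n).
\end{equation}
Their sampling scale is $\rho_n=\sigma(x)\{\int K^2/(Nf_X(x))\}^{1/2}$, so $\rho_n\sqrt{\log B}$ is a constant multiple of $t_n$. The role of \eqref{eq:budget} is to make the bias negligible on this scale:
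\begin{equation}\label{eq:design}
 |b_n(x)|+|\bar b_n|=o_p(t_n).
\end{equation}
For $\beta\le1$ this is automatic, because $|b_n(u)|\le Lh^\beta$ for every $u$. For $\beta>1$ it is a restriction on the design, which Proposition~\ref{prop:design} examines.

\begin{theorem}[The cushion dominates the bias]\label{thm:bias}
Let Assumption~\ref{ass:model} hold and let $B$ be admissible. If $\beta>1$, assume \eqref{eq:design}. Then $\Pp\{|b_n(x)|\le\rhat(x)\}\to1$.
\end{theorem}

This holds whether or not $B$ is bounded. When $B$ is large, the cushion dominates the noise as well.

\begin{theorem}[Coverage and length]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:bias}, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:strong}
 \Pp\{\mu(x)\in C_\alpha(D_n;x)\}
 \ge\Pp\{|\muhat(x)-\mu(x)|\le\rhat(x)\}
 \ge1-\frac{C_0}{\sqrt{\log B}}-o(1),
\end{equation}
where $C_0$ depends only on $x$, $K$ and the law of $(X,Y)$. Moreover,
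\begin{equation}\label{eq:length}
 \operatorname{length}\{C_\alpha(D_n;x)\}=O_p\bigl(\rho_n\sqrt{\log B}\bigr).
\end{equation}
In particular, if $B\to\infty$, or just $\log B\ge(C_0/\alpha)^2$ eventually, then
\begin{equation}\label{eq:coverage}
 \liminf_{n\to\infty}\Pp\{\mu(x)\in C_\alpha(D_n;x)\}\ge1-\alpha.
\end{equation}
\end{theorem}

The conclusions of Theorem~2 of \citet{shi2026} are \eqref{eq:length} and \eqref{eq:coverage}. The bound \eqref{eq:strong} says more: as $B\to\infty$, coverage tends to one at every nominal level, even if the Wald term is deleted. The next result shows that \eqref{eq:design} holds under the usual smoothness of the design, and that assuming it loses nothing.

\begin{proposition}[The design condition]\label{prop:design}
Fix a law, a kernel and a bandwidth sequence satisfying Assumption~\ref{ass:model} with $\beta>1$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
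 \item If $|f_X(u)-f_X(x)|=O(\|u-x\|^{\beta-1})$ as $u\to x$, or if $\nabla\mu(x)=0$, then \eqref{eq:design} holds for every admissible $B$.
 \item The conclusions \eqref{eq:length} and \eqref{eq:coverage} hold for all $\alpha$ and all admissible $B\to\infty$ if and only if \eqref{eq:design} holds for all admissible $B\to\infty$.
\end{enumerate}
\end{proposition}

\section{Proofs}

Throughout, $n$ is large, and $c,C>0$ are constants that may change from line to line. They depend only on $x$, $K$ and the law of $(X,Y)$.

\subsection{The largest of \texorpdfstring{$B$}{B} signed sums}

\begin{lemma}\label{lem:signs}
Let $a_1,\dots,a_n$ be fixed reals, at least $2m$ of which have absolute value at least $a>0$, where $m\ge1$ is an integer. Let $T_b=\sum_i a_iv_{i,b}$. For all $\Delta\in\R$, $t\ge0$ and $B\ge2$,
\[
 \Pp\Bigl\{\max_{b\le B}|\Delta+T_b|\le t\Bigr\}
 \le\frac{2(1+t/a)}{\min\{m,\sqrt{m\log B}\}}.
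\]
\end{lemma}

\begin{proof}
Put $s=1+t/a$, $k=\frac12\min\{m,\sqrt{m\log B}\}$ and $q=\Pp\{|\Delta+T_1|\le t\}$. We must show that $q^B\le s/k$, and may assume $k>s$ and $q>0$. By symmetry, take $a_1,\dots,a_{2m}\ge a$.

Generate the first $2m$ signs as follows. Order their indices uniformly at random, draw an independent $J\sim\operatorname{Bin}(2m,\frac12)$, and give the sign $+1$ to exactly the first $J$ indices. Given the order and the other signs, $T_1$ increases by at least $2a$ with each step of $J$. Hence at most $s$ values of $J$ give $|\Delta+T_1|\le t$.

The probabilities $p_j=\Pp\{J=m+j\}$ are all at most $p_0$. For integers $0\le j\le k$, the inequality $1-y\ge4^{-y}$ on $[0,\frac12]$ gives
\[
 \frac{p_j}{p_0}=\prod_{i=1}^j\Bigl(1-\frac{j}{m+i}\Bigr)
 \ge\Bigl(1-\frac jm\Bigr)^j\ge4^{-j^2/m}\ge\frac1B.
\]
There are more than $k$ such integers. Therefore $q\le sp_0$ and $1-q\ge(k-s)p_0/B$. By Bernoulli's inequality,
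\[
 q^{-B}\ge1+B\,\frac{1-q}{q}\ge1+\frac{k-s}{s}=\frac ks.\qedhere
\]
\end{proof}

\subsection{Weights and residuals}

Tile $\R^d$ by half-open cubes of diameter $\kappa h$. Let $Q(u)$ be the cube containing $u$, and $n(u)$ the number of design points in it. The denominator of $w_j(u)$ is at least $K_{\min}n(u)$, and a ball of radius $h$ meets at most $C$ cubes. Since the numbers $1/n(X_i)$ sum to one over each occupied cube, $\sum_i w_j(X_i)\le C$ for every $j$. Consequently
\begin{equation}\label{eq:rbar}
 |\bar r|\le\frac Cn\sum_j|Y_j|=O_p(1).
\end{equation}

Let $W=\{u:\|u-x\|\le h\}$. Each of the boundedly many cubes meeting $W$ has a binomial count with mean of exact order $N$. By Chebyshev's inequality, the event
\[
 G=\{cN\le n(u)\le CN\text{ for all }u\in W\}
\]
has probability tending to one. It depends only on the design $\mathbf X=(X_1,\dots,X_n)$. On $G$ we have $w_i\ge c/N$ whenever $X_i\in Q(x)$. Also on $G$, at every $u\in W$, design points included, the weights sum to one and
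\begin{equation}\label{eq:local}
 \max_j w_j(u)\le\frac CN,\qquad
 \E[\xi(u)^2\mid\mathbf X]\le C\sum_jw_j(u)^2\le\frac CN,\qquad
 |b_n(u)|\le Ch^{\min(\beta,1)}.
\end{equation}

\begin{lemma}\label{lem:coef}
Under Assumption~\ref{ass:model}, the quantities in \eqref{eq:signs} satisfy:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
 \item $\Delta=\bar b_n+O_p(N^{-1/2})$ and $\sum_ia_i^2=O_p(1/N)$;
 \item with probability tending to one, $|a_i|\ge c/N$ for at least $cN$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on $G$. By \eqref{eq:error}, $r_i=\varepsilon_i-\xi(X_i)-b_n(X_i)$. So \eqref{eq:local} gives
\[
 \Delta-\bar b_n=\sum_iw_i\xi(X_i)-\xi(x)=O_p(N^{-1/2}),
 \qquad
 \E\Bigl[\sum_iw_ir_i^2\Bigm|\mathbf X\Bigr]\le C.
\]
With \eqref{eq:rbar}, we get $\sum_ia_i^2\le(C/N)(\sum_iw_ir_i^2+\bar r^2)=O_p(1/N)$. This proves (i).

For (ii), let $\varepsilon^\pm$ be the positive and negative parts of $\varepsilon$. They have equal conditional means. For some constant $\delta>0$ and $X$ near $x$, the H\"older and Cauchy--Schwarz inequalities give
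\[
 3\delta\le\frac{\sigma^3(X)}{2C_4^{1/2}}
 \le\tfrac12\E[|\varepsilon|\mid X]
 =\E[\varepsilon^\pm\mid X]
 \le2\delta+C_4^{1/4}\,\Pp\{\pm\varepsilon>2\delta\mid X\}^{1/2}.
\]
Thus, for each sign, the number of $i$ with $X_i\in Q(x)$ and $\pm\varepsilon_i>2\delta$ is binomial with mean at least $cN$. By \eqref{eq:local}, each of the at most $CN$ points of $Q(x)$ has $|r_i-\varepsilon_i|>\delta$ with conditional probability at most $C/N$, so only $O_p(1)$ of them do. With probability tending to one, $Q(x)$ therefore contains $cN$ points with $r_i>\delta$ and $cN$ points with $r_i<-\delta$. Whatever $\bar r$ is, subtracting it leaves one of these two groups at distance at least $\delta$ from zero. In that group, $|a_i|=w_i|r_i-\bar r|\ge c/N$.
\end{proof}

\subsection{Bias bound, coverage, and length}

\begin{proof}[Proof of Theorems~\ref{thm:bias} and~\ref{thm:main}]
Suppose that $G$ and the event in Lemma~\ref{lem:coef}(ii) occur. Apply Lemma~\ref{lem:signs} to \eqref{eq:signs}, conditionally on $D_n$, with $m=\lfloor cN/2\rfloor$ and $a=c/N$. For every $t\ge0$, which may depend on $D_n$,
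\begin{equation}\label{eq:key}
 \Pp\{\rhat(x)\le t\mid D_n\}\le C\,\frac{t+1/N}{\min(1,t_n)}.
\end{equation}

Take $t=|b_n(x)|$. The right side is $o_p(1)$ by \eqref{eq:design}, \eqref{eq:local} and $t_n\ge cN^{-1/2}$. The left side is at most one, so bounded convergence gives Theorem~\ref{thm:bias}.

Now take $t=|b_n(x)|+|\xi(x)|$, which is at least $|\muhat(x)-\mu(x)|$. By \eqref{eq:local}, this increases the bound on the unconditional probability by at most
\[
 \frac{C\,\E[|\xi(x)|\one_G]}{\min(1,t_n)}
 \le\frac{C}{\sqrt N}+\frac{C}{\sqrt{\log B}},
\]
which gives \eqref{eq:strong}, and hence \eqref{eq:coverage}.

For the length, Hoeffding's inequality \citep{hoeffding1963} states that, given $D_n$, the probability of $|T_b|>y(\sum_ia_i^2)^{1/2}$ is at most $2e^{-y^2/2}$. Take $y$ to be a large multiple of $\sqrt{\log B}$. A union bound and Lemma~\ref{lem:coef}(i) give $T^*:=\max_b|T_b|=O_p(t_n)$. By \eqref{eq:signs}, $\shat(x)\le\sqrt2\,T^*$ and $\bigl|\rhat(x)-|\Delta|\bigr|\le T^*$. So, under Assumption~\ref{ass:model} alone,
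\begin{equation}\label{eq:radius}
 \shat(x)=O_p(t_n),\qquad\rhat(x)=|\bar b_n|+O_p(t_n).
\end{equation}
Together with \eqref{eq:design}, this proves \eqref{eq:length}.
\end{proof}

\subsection{The design condition}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
(a) Put $g=\nabla\mu(x)$ and $U(u)=\sum_jK((X_j-u)/h)\,g^\top(X_j-u)$. Within distance $2h$ of $x$, the gradient of $\mu$ differs from $g$ by $O(h^{\beta-1})$. Hence, on $G$,
\[
 |b_n(u)|\le Ch^\beta+C|U(u)|/N,\qquad u\in W.
\]
Uniformly in $u\in W$, each summand of $U(u)$ has second moment $O(h^{d+2})$. Because $\int yK(y)\,dy=0$, its mean is
\[
 h^{d+1}\int K(y)\,g^\top y\,\{f_X(u+hy)-f_X(x)\}\,dy=O(h^{d+\beta}).
\]
Thus $\E|U(u)|\le C(Nh^\beta+h\sqrt N)$. The same bound holds for $U(X_i)$ given $X_i=u$, since the $i$th summand then vanishes. Using $w_i\le(C/N)\one\{X_i\in W\}$ on $G$, and $n\Pp\{X\in W\}\le CN$, we obtain
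\[
 \E\bigl[(|b_n(x)|+|\bar b_n|)\one_G\bigr]\le C(h^\beta+hN^{-1/2})=o(t_n).
\]

(b) Sufficiency is Theorem~\ref{thm:main}. Conversely, \eqref{eq:length} and \eqref{eq:coverage} for arbitrarily small $\alpha$ imply $\muhat(x)-\mu(x)=O_p(t_n)$, so $b_n(x)=O_p(t_n)$ by \eqref{eq:error} and \eqref{eq:local}. Also, \eqref{eq:length} and \eqref{eq:radius} imply $\bar b_n=O_p(t_n)$. Given an admissible $B\to\infty$, apply these two bounds with
\[
 B'=\Bigl\lceil\exp\sqrt{(1+nh^{2\beta+d})\log B}\,\Bigr\rceil
\]
in place of $B$. This sequence is admissible, tends to infinity, and has $\log B'=o(\log B)$. As $b_n(x)$ and $\bar b_n$ do not depend on the budget, \eqref{eq:design} follows for $B$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

This section shows that neither qualification can be removed; the proofs above do not rely on it. In both examples, $d=1$, $x=0$, $K=\frac12\one_{[-1,1]}$, and $\varepsilon\sim N(0,1)$ is independent of $X$. Both satisfy every hypothesis printed in Theorems~1 and~2 of \citet{shi2026}.

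\paragraph{With a merely continuous design density, coverage can tend to zero.}
Let $\phi(u)=\operatorname{sgn}(u)|u|^{1/2}$, and take
\[
 f_X=\tfrac12(1+\phi)\one_{[-1,1]},\qquad
 \mu(u)=u,\qquad\beta=2,\qquad h=n^{-1/5},\qquad B=n.
\]
Then $B$ is admissible and $t_n=h^2\sqrt{\log n}=o(h^{3/2})$. The empirical distribution function of the design is uniformly within $O_p(n^{-1/2})=O_p(h^{5/2})$ of the true one \citep{dkw1956}. Integration by parts gives, uniformly in $|s|\le1$,
\begin{align*}
 \frac1n\sum_j\one\{|X_j-hs|\le h\}&=h\{1+o_p(1)\},\\
 \frac1n\sum_j(X_j-hs)\one\{|X_j-hs|\le h\}&=h^{5/2}\psi(s)+O_p(h^{7/2}),
\end{align*}
where $\psi(s)=\frac12\int_{-1}^1u\,\phi(s+u)\,du$. So $h^{-3/2}b_n(hs)\to\psi(s)$ uniformly, in probability. The points $X_i/h$ lying in $[-1,1]$ are asymptotically uniform there, and $\psi$ is continuous. With $S_1,S_2$ independent and uniform on $[-1,1]$, it follows that
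\[
 \frac{b_n(0)}{h^{3/2}}\xrightarrow{p}\psi(0)=\frac25,
 \qquad
 \frac{\bar b_n}{h^{3/2}}\xrightarrow{p}\E[S_2\,\phi(S_1+S_2)]
 =\tfrac12\E|S_1+S_2|^{3/2}=\frac{8\sqrt2}{35}<\frac25.
\]
By \eqref{eq:error}, \eqref{eq:local} and \eqref{eq:radius}, the estimation error is asymptotic to $\frac25h^{3/2}$, whereas both the cushion and the full radius are asymptotic to $\frac{8\sqrt2}{35}h^{3/2}$. Coverage therefore tends to zero for every $\alpha$. The bias bound and the length bound fail as well.

\paragraph{With a fixed number of perturbations, coverage fails for small $\alpha$.}
Let $X$ be uniform on $[-1,1]$, and take $\mu=0$, $\beta=1$ and $h=n^{-1/2}$. Since $nh^3\to0$, every fixed $B\ge2$ is admissible.

Let $\bar\varepsilon$ be the average of the errors with $|X_i|\le2h$. Given the design, it is centered normal with variance $\{1+o_p(1)\}/(2N)$. On $G$, it is conditionally independent of
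\[
 V=|\muhat(0)-\bar\varepsilon|+|\Delta|+\Bigl(\sum_iw_i^2r_i^2\Bigr)^{1/2},
\]
because $V$ involves only linear combinations of these errors with coefficients summing to zero. The proof of Lemma~\ref{lem:coef} shows that $V=O_p(N^{-1/2})$. By \eqref{eq:rbar} and the law of large numbers, $(\sum_ia_i^2)^{1/2}\le V+CN^{-1/2}$ with probability tending to one. Put $\lambda=AN^{-1/2}$ for a large constant $A$. The event $\{V\le\lambda/2,\ \bar\varepsilon>5\lambda\}$ has probability bounded away from zero, and hence so does
\[
 F=\Bigl\{|\Delta|\le\lambda,\ \sum_ia_i^2\le\lambda^2,\ \muhat(0)>4\lambda\Bigr\}.
\]

Let $z=z_{1-\alpha/2}\ge1$, and cut $[-2\lambda,2\lambda]$ into $\lceil8z\rceil$ equal pieces. On $F$, Chebyshev's inequality gives $\Pp\{|T_b|\le2\lambda\mid D_n\}\ge\frac34$, so some piece has conditional probability at least $1/(12z)$. If all the $T_b$ fall in that piece, then $z\shat(0)\le\lambda$ and $\rhat(0)\le3\lambda$, and the interval misses $\mu(0)=0$. Thus
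\[
 \liminf_{n\to\infty}\Pp\{\mu(0)\notin C_\alpha(D_n;0)\}\ge c\,(12z)^{-B},
\]
with $c$ independent of $\alpha$. Since $\alpha\le2e^{-z^2/2}$, the right side exceeds $\alpha$ once $\alpha$ is small enough.

\section*{AI use statement}
This note, including its proofs, was written by an AI system.

\end{document}
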